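\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\op}[2]{\|#1\|_{#2\to #2}}

\begin{document}

\title{Rotations That Commute with Grid Graph Filters Exist Only in $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Polynomial filters of the grid Laplacian commute with quarter turns, reflections and integer shifts of an image. For other rotations they are only approximately equivariant, and the error has been put down to interpolation. We ask whether a better interpolation can remove it. The answer depends on the norm in which the interpolation has to be stable. In $\ell^2$ it can: the quarter turn extends to a full group of orthogonal rotation operators that commute with every filter and are accurate to second order, which is optimal. In every other $\ell^p$ it cannot. On any connected translation-invariant graph of finite degree on $\Z^d$, a matrix that is bounded on $\ell^p$ for one $p\neq2$ and commutes with the Laplacian is a sum of convolutions composed with graph symmetries. More generally, the equivariance gap of any $\ell^p$-bounded matrix is comparable to its distance from such sums, with constants that depend only on the graph. In particular, every interpolation by weighted averages that has zero gap is a mixture of graph isometries. The obstruction comes from Besicovitch sets.
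\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Treating an image as a signal on a grid graph gives a simple source of symmetric filters, namely the polynomials of the graph Laplacian $\Lap$. Khasanova and Frossard built their network TIGraNet on these filters~\cite{KF17,KF18}. They show that the filters commute with the isometries of the graph. To rotate by other angles they resample the image by bilinear interpolation, and they study the resulting \emph{equivariance gap}. They attribute the errors that remain in their experiments, notably at $45^\circ$, to interpolation artifacts.

This suggests keeping the filters and changing the interpolation. Is there a linear way of rotating a digital image for which every Laplacian filter has zero gap, or at least a uniformly small one? Dimension counting does not rule this out. In two or more dimensions the spectrum of $\Lap$ has infinite multiplicity, so very many operators commute with it.

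We answer the question on the infinite grid, where there are no border effects. If the resampling only has to control the energy of the image, exact rotations exist (Theorem~\ref{t:exact}). Our main result, Theorem~\ref{t:main}, shows that they disappear as soon as the resampling is bounded in any other $\ell^p$ norm. Nearest-neighbor, bilinear, bicubic and spline interpolation are bounded in all of these norms. For a resampling $T$ that is bounded in at least one of them, the worst gap $\Delta(T)$ over filters of gain at most one satisfies
\[
\tfrac12\,\Delta(T)\;\le\;\Big\|T-\sum_{g}C_gU_g\Big\|_{2\to2}\;\le\;K\,\Delta(T).
\]
Here $U_g$ runs over the finitely many linear symmetries of the graph and the $C_g$ are suitable convolutions. The constant $K$ depends neither on $p$ nor on the $\ell^p$ norm of $T$, and $K=27$ works for the four-neighbor grid. No locality, positivity or translation invariance of $T$ is assumed, and the result holds in every dimension.

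\section{Related work}

We first review work on rotations of grid signals, and then the rigidity theorems closest to ours.

\subsection{Graph filters and rotations}

Polynomial Laplacian filters were brought to deep learning in~\cite{DBV}. The analysis of their equivariance in~\cite{KF18} fixes one filter and one interpolation scheme and lets the resolution grow. Recent work on image-induced graph operators also treats general angles through discretization error~\cite{Sarkar}. The work in~\cite{NA} quantifies which convolutions on a lattice these filters fail to approximate. We study instead the operators that commute with the filters.

Unitary rotation groups for pixel arrays have been built from finite oscillator modes~\cite{UW}, without reference to $\Lap$. Rotating the frequency variable gives a symmetry of lattice equations with infinite-range derivatives~\cite{Grimmer}. Infinitesimal symmetries of finite-difference equations are also known~\cite{FV}. Theorem~\ref{t:exact} combines such a symmetry with classical action--angle variables, and it is the easier half of our answer.

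\subsection{Rigidity of commuting operators}

Tinhofer~\cite{Tin} studied finite graphs, now called compact, for which every doubly stochastic matrix commuting with the adjacency matrix is a mixture of automorphisms. They include trees, cycles and all graphs identified by color refinement~\cite{AKRV}; see~\cite{BCGS} for recent work. Corollary~\ref{c:mix} proves this property for all infinite lattice graphs, although it can fail on finite periodic grids.

In harmonic analysis, the Beurling--Helson theorem~\cite{BH} and its relatives for $p\neq2$~\cite{Hor60,LO} show that a change of frequency variable must be affine if it preserves the relevant norms. Gardella and Thiel~\cite{GT} prove rigidity of isometric isomorphisms between convolution algebras for $p\neq2$. These results start from a map that respects a whole algebra of convolutions. We start from an arbitrary matrix that commutes, or almost commutes, with the functions of a single convolution. To our knowledge the commutant of the grid Laplacian on $\ell^p(\Z^2)$, $p\ne2$, has not been determined before.

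The use of wave packets on a Besicovitch set to single out $p=2$ is due to Fefferman~\cite{Fef}; see~\cite{KT} for Schr\"odinger-type operators. Our Lemma~\ref{l:bes} adapts the binary construction of~\cite{Keich} to prescribed sets of directions, in the spirit of~\cite{Fal}. The residue argument in Lemma~\ref{l:sep} is standard in functional transcendence~\cite{Ax}. The new step is to use these tools to turn one conserved function of frequency into another, until the frequency itself is determined up to symmetry.

\section{Lattice signal processing elements}

A \emph{lattice graph} has vertex set $\Z^d$ and weight $w(u-v)$ between $u$ and $v$. Here $w\ge0$ is even, $w(0)=0$, $\sum_u w(u)=1$, and the support of $w$ is finite and generates $\Z^d$. The 4-nn and 8-nn grids of~\cite{KF18} have $d=2$ and equal weights on the four or eight nearest neighbors. The normalized Laplacian is $\Lap y=y-w*y$.

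We write $\hat y(\theta)=\sum_v y(v)e^{-iv\cdot\theta}$ for $\theta\in\T^d=(\R/2\pi\Z)^d$, and $f^\vee$ for the inverse transform. The torus has total measure one. The Laplacian multiplies $\hat y$ by
\begin{equation}
a(\theta)=\sum_u w(u)\,(1-\cos u\cdot\theta).
\end{equation}
This function vanishes only at $0\in\T^d$, where its Hessian $\nabla^2a$ is positive definite. Hence the open set $\Omega_0=\{\det\nabla^2a\neq0\}$ has full measure.

The group $G=\{g\in GL_d(\Z):w\circ g=w\}$ is finite. For both grids it consists of the eight symmetries of the square. It acts by $U_gy(v)=y(g^{-1}v)$, so that $\widehat{U_gy}(\theta)=\hat y(g^\intercal\theta)$. The maps $v\mapsto gv+z$ with $g\in G$ and $z\in\Z^d$ are \emph{graph isometries}.

\begin{mydef}
A \emph{resampling} is a real or complex matrix $T=(T(u,v))_{u,v\in\Z^d}$. It is \emph{$p$-stable} if its operator norm $\op{T}{p}$ on $\ell^p$ is finite. For $p=\infty$ this norm is the supremum of the absolute row sums. The \emph{equivariance gap} of $T$ is
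\[
\Delta(T)=\sup_{\varphi}\ \op{\varphi(\Lap)T-T\varphi(\Lap)}{2}\in[0,\infty],
\]
where $\varphi$ runs over the real polynomials with $|\varphi|\le1$ on the spectrum $a(\T^d)$.
\end{mydef}

Thus $\Delta(T)=0$ exactly when $T$ commutes with $\Lap$.

A quotient of real trigonometric polynomials is called \emph{rational}. A nonconstant rational function is analytic with nonzero gradient off a closed null set, and its level sets are null. For rational $b,b',c$ with $\det\nabla^2c\not\equiv0$ we define the rational functions
\begin{equation}
Q_c(b,b')=\nabla b^\intercal(\nabla^2c)^{-1}\nabla b',\qquad Q_c(b)=Q_c(b,b).
\end{equation}

\section{Probing filters}
\label{s:probe}

This section builds the filters with which we test a resampling. The picture to keep in mind is the following. For large $R$, the filter $e^{-iR\Lap}\psi(\sqrt R(\Lap-\beta))$ spreads a signal over a thin ring. The cross-section of the part of the ring that carries frequency $\theta$ is the profile $\psi$, evolved by the Schr\"odinger equation for time $Q_a(a)(\theta)$. For the continuous Laplacian this time is constant along the ring. On a grid it varies, so one filter can concentrate one part of the ring and disperse another.

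\subsection{Besicovitch profiles}

A \emph{profile} is a function $\psi(s)=\int\tilde\psi(\xi)e^{i\xi s}\,d\xi$ with $\tilde\psi\in C_c^\infty(\R)$. Its evolution at time $\tau$ is
\[
\psi_\tau(s)=\int\tilde\psi(\xi)\,e^{i\xi s+i\tau\xi^2/2}\,d\xi .
\]

\begin{lemma}
\label{l:bes}
Let $I_1,I_2\subset\R$ be disjoint nonempty compact sets and let $\epsilon>0$. There is a profile with $\|\psi\|_2=1$ and
\[
\sup_{\tau\in I_1}\|\psi_\tau\|_1\cdot\sup_{\tau\in I_2}\|\psi_\tau\|_\infty\le\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:bes}]
Constants $C$ depend only on $I_1$ and $I_2$. Let $\mu$ be the distance between these sets, and fix an integer $l\ge1$. Take a finite $2^{-l}$-net in $I_1$ and list its points in increasing order, each repeated $l$ times, as $t_0\le\dots\le t_{n-1}$. Put
\[
r_0=1,\qquad r_k=2r_{k-1}\Big(1+\frac{t_k-t_{k-1}}{\mu}\Big),
\]
so that $2r_{k-1}\le r_k\le C2^k$. For each of the $N=2^n$ words $e\in\{0,1\}^n$ define
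\[
\xi_e=\sum_ke_kr_k,\qquad s_e(\tau)=\sum_ke_kr_k(t_k-\tau)=s_e(0)-\tau\xi_e .
\]

\textbf{Separation on $I_2$:} If $|c_k|\ge2|c_{k-1}|$ for all $k$, then $\sum_{j<k}|c_j|\le|c_k|-|c_0|$, so the subset sums of the $c_k$ are $|c_0|$-separated. Thus the $\xi_e$ are $1$-separated. For $\tau\in I_2$ we have
\[
|t_{k-1}-\tau|\le|t_k-\tau|\Big(1+\frac{t_k-t_{k-1}}{\mu}\Big),
\]
so $r_k|t_k-\tau|\ge2r_{k-1}|t_{k-1}-\tau|$. Hence the points $s_e(\tau)$ are $\mu$-separated.

\textbf{Compression on $I_1$:} For $\tau\in I_1$ choose a net point within $2^{-l}$ of $\tau$, and let $m\ge l-1$ be the last index at which it occurs. Splitting the sum at $k=m-l$ gives $\sum_{k\le m}r_k|t_k-\tau|\le C2^{m-l}$. So the points $s_e(\tau)$ lie in $2^{n-m-1}$ intervals of length $C2^{m-l}$. They therefore occupy at most $CN2^{-l}$ of the cells $[j,j+1)$, $j\in\Z$.

\textbf{Wave packets:} Fix a nonzero $\chi\in C_c^\infty(-\frac12,\frac12)$ and set $\tilde\psi(\xi)=\sum_e\chi(\xi-\xi_e)e^{-i\xi s_e(0)}$. The summands have disjoint supports, so $\|\psi\|_2^2=2\pi\|\chi\|_2^2N$. For $\tau\in I_1\cup I_2$, the packet of $\psi_\tau$ with index $e$ has modulus
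\[
\Big|\int\chi(\xi)\,e^{i\xi(s-s_e(\tau))+i\tau\xi^2/2}\,d\xi\Big|\le\frac{C}{1+(s-s_e(\tau))^2}.
\]
Separation gives $\|\psi_\tau\|_\infty\le C$ on $I_2$.

For $\tau\in I_1$, let $P_j$ be the sum of the $n_j$ packets centered in $[j,j+1)$. After multiplication by $1+i(s-j)$ these packets have bounded $L^2$ norms and still have disjoint spectra. By Cauchy--Schwarz,
\[
\|P_j\|_1\le\sqrt\pi\,\|(1+i(s-j))P_j\|_2\le C\sqrt{n_j}.
\]
Compression and $\sum_jn_j=N$ give $\|\psi_\tau\|_1\le CN2^{-l/2}$. After normalizing $\psi$, the product in the lemma is at most $C2^{-l/2}$, and $l$ is arbitrary.
\end{proof}

\subsection{Filter responses}

Let $b,c$ be smooth real functions on an open set $\Omega\subset\T^d$ on which $\nabla b\ne0$ and $\det\nabla^2c\neq0$. Write $Q=\nabla b^\intercal(\nabla^2c)^{-1}\nabla b$. Given a profile $\psi$, a number $\beta\in\R$ and $f\in C_c^\infty(\Omega)$, put
\begin{equation}
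\label{eq:fR}
f_R=e^{-iRc}\,\psi\big(\sqrt R\,(b-\beta)\big)\,f .
\end{equation}

\begin{lemma}
\label{l:resp}
Let $I=Q(\operatorname{supp}f)$. There is a constant $C_f$, independent of $\psi$, such that
\[
\limsup_{R\to\infty}R^{\frac{1-d}2}\|f_R^\vee\|_1\le C_f\sup_{\tau\in I}\|\psi_\tau\|_1,\qquad
\limsup_{R\to\infty}R^{\frac d2}\|f_R^\vee\|_\infty\le C_f\sup_{\tau\in I}\|\psi_\tau\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:resp}]
Constants $C$ are independent of $\psi$, while $O(\cdot)$ terms may depend on it. By a partition of unity we may assume that $f$ is supported in a small open ball $B\subset\R^d$. We may also assume that, on a larger ball, $b$ is part of a coordinate system and $\nabla c-\varepsilon\nabla b$ is a diffeomorphism for all small $\varepsilon$.

The integral $Y(v)=(2\pi)^{-d}\int_Bf_Re^{iv\cdot\theta}d\theta$ extends $f_R^\vee$ to $v\in\R^d$. It equals its convolution with a fixed Schwartz function, so $\|f_R^\vee\|_1\le C\int|Y|$. Writing $\varepsilon=\xi/\sqrt R$, we have
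\[
Y(Rx)=(2\pi)^{-d}\int\tilde\psi(\xi)\int e^{iR\,[\,x\cdot\theta-c(\theta)+\varepsilon(b(\theta)-\beta)\,]}f(\theta)\,d\theta\,d\xi .
\]
If $x\notin\nabla c(B)$ and $R$ is large, the gradient of the phase has size at least $(1+|x|)/C$ on $\operatorname{supp}f$. Then $Y(Rx)=O((R+R|x|)^{-k})$ for every $k$, which is negligible.

If $x=\nabla c(\theta_x)$ with $\theta_x\in B$, the phase has one critical point $\theta(x,\varepsilon)$, and it is nondegenerate. By stationary phase with parameters~\cite[Theorem~7.7.6]{Hor}, the inner integral equals
\begin{equation}
\label{eq:sp}
R^{-d/2}e^{iRW(x,\varepsilon)}A(x,\varepsilon)+O(R^{-d/2-1})
\end{equation}
uniformly in $x$ and small $\varepsilon$. Here $W$ is the critical value, and $A$ is a constant times $f\,|\det\nabla^2(c-\varepsilon b)|^{-1/2}$ evaluated at the critical point.

The critical point solves $\nabla c-\varepsilon\nabla b=x$, so $\partial_\varepsilon\theta=(\nabla^2c)^{-1}\nabla b$ at $\varepsilon=0$. Also $\partial_\varepsilon W=b(\theta(x,\varepsilon))-\beta$. With $s=\sqrt R\,(b(\theta_x)-\beta)$, Taylor's formula gives
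\[
RW(x,\varepsilon)=RW(x,0)+\xi s+\tfrac12\xi^2Q(\theta_x)+R^{-1/2}\xi^3W_3(x,\varepsilon)
\]
for a smooth function $W_3$. As a function of $\xi\in\operatorname{supp}\tilde\psi$, the difference $A(x,\varepsilon)e^{i\xi^3W_3/\sqrt R}-A(x,0)$ has $C^2$ norm $O(R^{-1/2})$. We integrate its contribution by parts twice in $\xi$ and obtain
\begin{equation}
\label{eq:point}
R^{d/2}|Y(Rx)|\le C\,|f(\theta_x)|\,|\psi_{Q(\theta_x)}(s)|+O\Big(\frac{R^{-1/2}}{1+s^2}+R^{-1}\Big).
\end{equation}
This proves the second bound.

For the first bound, use $\int|Y|=R^d\int|Y(Rx)|\,dx$ and describe $\theta_x$ by coordinates $(z,b)$ with $b=\beta+s/\sqrt R$. Then $dx\le CR^{-1/2}dz\,ds$. The error in Eq.~(\ref{eq:point}) contributes $O(R^{-1/2})$ to $R^{(1-d)/2}\int|Y|$. By dominated convergence, the main term contributes in the limit at most
\[
C\int|f(z,\beta)|\;\|\psi_{Q(z,\beta)}\|_1\,dz\le C_f\sup_{\tau\in I}\|\psi_\tau\|_1. \qedhere
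\]
\end{proof}

We also need two simpler estimates. Let $f$ and $q$ be smooth on $\T^d$, with $q$ supported in a compact set $\Lambda\subset\Omega_0$. Then
\begin{equation}
\label{eq:disp}
\limsup_{R\to\infty}R^{-\frac d2}\|(e^{-iRa}f)^\vee\|_1\le C\|f\|_2,\qquad
\limsup_{R\to\infty}R^{\frac d2}\|(e^{-iRa}q)^\vee\|_\infty\le C_\Lambda\|q\|_\infty .
\end{equation}
The first follows from Cauchy--Schwarz on $|v|\le2R\max|\nabla a|$ and integration by parts for the other $v$. The second follows from Eq.~(\ref{eq:sp}) with $c=a$ and $\varepsilon=0$, using a partition of unity that depends only on $\Lambda$.

\subsection{Separation of frequencies}

Let $\mathcal V$ be the smallest real vector space of rational functions that contains $a$, and that contains $Q_c(b)$ whenever it contains $b$ and $c$ with $\det\nabla^2c\not\equiv0$. By polarization it also contains $Q_c(b,b')$ for $b'\in\mathcal V$. Each element of $\mathcal V$ is built from $a$ by linear combinations and finitely many operations $(b,c)\mapsto Q_c(b)$.

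\begin{lemma}
\label{l:sep}
There are a finite tuple $\Psi$ of functions in $\mathcal V$ and a set $\Omega'\subset\T^d$ of full measure, on which $\Psi$ is continuous, with the following property. If $\theta,\eta\in\Omega'$ and $\Psi(\theta)=\Psi(\eta)$, then $\eta=g^\intercal\theta$ for some $g\in G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:sep}]
\textbf{Local coordinates:} Put $a_0=a$ and $a_{j+1}=Q_a(a,a_j)$. Near $0$ we use the analytic coordinates $x=\nabla a(\theta)$, with inverse $\theta(x)$. In them $Q_a(a,b)=x\cdot\nabla_xb$, so
\[
a_j=\frac{d^j}{dt^j}\,a(\theta(e^tx))\Big|_{t=0}.
\]
Choose a small $x$ such that $D\theta(0)x$ has rationally independent entries. We claim that the vectors $\nabla_xa_j$ span $\R^d$ at this point.

Suppose that $z\neq0$ is orthogonal to all of them. Since $D\theta$ is symmetric,
\[
\nabla_x\big[a(\theta(e^tx))\big]=e^{2t}D\theta(e^tx)\,x=e^t\frac{d}{dt}\theta(e^tx).
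\]
By analyticity, $z\cdot\theta(sx)$ is then constant for $0\le s\le1$. The functions $\zeta_k(s)=e^{i\theta_k(sx)}$ solve the Laurent polynomial system $\nabla a=sx$, whose Jacobian is nonzero. So they are algebraic in $s$, and they extend to meromorphic functions on one compact connected Riemann surface.

On that surface $\sum_kz_k\,d\zeta_k/\zeta_k=0$. Taking residues gives $\sum_kz_k\operatorname{ord}_P\zeta_k=0$ at every point $P$. This linear system has integer coefficients and a nonzero real solution, so it has a nonzero integer solution $m$. The function $\prod_k\zeta_k^{m_k}$ has no zeros or poles and is therefore constant. Differentiating at $s=0$ gives $m\cdot D\theta(0)x=0$, a contradiction.

Hence some $d$ of the $a_j$ form a map $\mathbf b=(b_1,\dots,b_d)$ with $\det D\mathbf b\not\equiv0$.

\textbf{Affine maps:} Put $c_0=a$ and $c_i=a+\varepsilon b_i$ for $1\le i\le d$, with $\varepsilon\ne0$ so small that $\det\nabla^2c_i\not\equiv0$. Let $\Psi$ consist of $a$, the $b_j$ and all $Q_{c_i}(b_j,b_k)$. On an open set of full measure these functions are analytic and the matrices $D\mathbf b$ and $\nabla^2c_i$ are invertible. Cover this set by countably many balls contained in it, on each of which $\mathbf b$ is injective.

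Each pair of balls $B,B'$ gives an analytic map $\Phi=(\mathbf b|_{B'})^{-1}\circ\mathbf b$ on an open subset of $B$. On each component of its domain, the equation $\Psi\circ\Phi=\Psi$ holds either identically or only on a null set. We remove these countably many null sets to obtain $\Omega'$.

Let $\theta,\eta\in\Omega'$ have the same value of $\Psi$. Then $\eta=\Phi(\theta)$ for such a map, with $\Psi\circ\Phi=\Psi$ near $\theta$. In particular the matrix $D\mathbf b\,(\nabla^2c_i)^{-1}D\mathbf b^\intercal$ is unchanged by composition with $\Phi$. Since $D\mathbf b=(D\mathbf b\circ\Phi)\,D\Phi$, this means that
\[
\nabla^2c_i=D\Phi^\intercal\,(\nabla^2c_i\circ\Phi)\,D\Phi .
\]
Comparing with the second derivative of $c_i=c_i\circ\Phi$ gives $(\nabla c_i\circ\Phi)\cdot\partial_j\partial_k\Phi=0$ for all $i,j,k$. The gradients $\nabla c_i$ span $\R^d$, so $\Phi$ is affine near $\theta$, say $\Phi(\omega)=M\omega+\omega_*$ with $M$ invertible.

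By analyticity $a(M\omega+\omega_*)=a(\omega)$ on all of $\R^d$. Setting $\omega=0$ shows that $\omega_*\in2\pi\Z^d$. Comparing frequencies then shows that $M^\intercal$ permutes the support of $w$ and preserves the weights. This support generates $\Z^d$, so $M^\intercal\in G$.
\end{proof}

\section{Equivariance of resampling operators}

We treat orthogonal resampling first and stable resampling second.

For $d=2$, a \emph{scene} is a real Schwartz function $F$ on $\R^2$ whose Fourier transform has compact support. Its image at pixel size $h$ is $F^h(v)=hF(hv)$. For small $h$ we have $\widehat{F^h}(\theta)=h^{-1}\hat F(\theta/h)$ on $[-\pi,\pi]^2$, and sampling preserves inner products. We write $\rho_\gamma$ for the rotation of the plane by $\gamma$, and $F_\gamma=F\circ\rho_{-\gamma}$ for the rotated scene.

\subsection{Orthogonal resampling}

\begin{theorem}
\label{t:exact}
On the 4-nn and 8-nn grids there are real orthogonal operators $\Rot_\gamma$, $\gamma\in\R$, on $\ell^2(\Z^2)$ such that:
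\begin{enumerate}
\item $\Rot_\gamma\Rot_{\gamma'}=\Rot_{\gamma+\gamma'}$, and $\Rot_{\pi/2}$ is the quarter turn $U$ of the pixels;
\item $\Delta(\Rot_\gamma)=0$ for all $\gamma$;
\item $\|\Rot_\gamma F^h-F_\gamma^h\|_2=O(h^2)$ for every scene $F$, uniformly in $\gamma$.
\end{enumerate}
If $\gamma\notin\frac\pi2\Z$, no family $T_h$ with $\Delta(T_h)=0$ and $\sup_h\op{T_h}{2}<\infty$ achieves $\|T_hF^h-F_\gamma^h\|_2=o(h^2)$ for every scene.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
\textbf{Low frequencies:} We have $a(\theta)=\kappa|\theta|^2/2+O(|\theta|^4)$ with $\kappa>0$. For small $\lambda_0$, the set $D=\{0<a<\lambda_0\}$ is filled by closed orbits $\{a=\lambda\}$ of the field $\rho_{\pi/2}\nabla a$. The angular speed of this field is $\kappa+O(|\theta|^2)$, so the period is $P(\lambda)=2\pi/\kappa+O(\lambda)$. The field
\[
\frac{P(a)}{2\pi}\,\rho_{\pi/2}\nabla a=\rho_{\pi/2}\,\theta+O(|\theta|^3)
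\]
is divergence free. Its flow $\Phi_\gamma$ preserves area and $a$, has period $2\pi$, and satisfies
\begin{equation}
\label{eq:flow}
\Phi_\gamma\theta=\rho_\gamma\theta+O(|\theta|^3)\quad\text{uniformly in }\gamma .
\end{equation}
The map $\rho_{\pi/2}$ commutes with the flow, preserves each orbit and has order four. It therefore acts on each orbit as a time shift by a multiple of $\pi/2$. By Eq.~(\ref{eq:flow}) it equals $\Phi_{\pi/2}$ if $\lambda_0$ is small.

For signals with spectrum in $D$ define $\widehat{\Rot_\gamma y}=\hat y\circ\Phi_{-\gamma}$. This preserves real signals, because the flow commutes with $\Phi_\pi=-\mathrm{id}$. Properties 1 and 2 hold on this subspace. For small $h$, Eq.~(\ref{eq:flow}) shows that the transform of $\Rot_\gamma F^h-F_\gamma^h$ has size $O(h)$ and is supported on a set of area $O(h^2)$. This gives property 3.

\textbf{High frequencies:} The real signals with spectrum outside $D$ split into three orthogonal $\Lap$-invariant subspaces, on which $U=I$, $U^2=-I$ and $U=-I$. On them we define $\Rot_\gamma$ as
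\[
I,\qquad\cos\gamma\,I+\sin\gamma\,U,\qquad\cos2\gamma\,I+\sin2\gamma\,J,
\]
respectively, where
\[
\widehat{Jy}(\theta_1,\theta_2)=\operatorname{sgn}\big(\sin\theta_1\sin\theta_2(\cos\theta_1-\cos\theta_2)\big)\,\hat y(\theta_1,-\theta_2).
\]
The sign factor is invariant under $\rho_{\pi/2}$ and odd in $\theta_2$. Hence $J$ is real and orthogonal, commutes with $\Lap$, preserves the third subspace and satisfies $J^2=-I$. Properties 1 and 2 follow on each subspace.

\textbf{Optimality:} Let $A_2$ and $A_4$ be the differential operators whose symbols are the quadratic and quartic Taylor terms of $a$. Then $\Lap F^h=h^2(A_2F)^h+h^4(A_4F)^h+O(h^6)$ in $\ell^2$. Suppose that a family $T_h$ as in the statement exists. For scenes $F$ and $H$ we expand
\[
\langle T_h\Lap F^h,H^h\rangle=\langle T_hF^h,\Lap H^h\rangle
\]
up to $o(h^4)$. The terms in $h^4$ give $(A_4F)_\gamma=A_4F_\gamma$, so the symbol of $A_4$ is invariant under $\rho_\gamma$. In polar coordinates this symbol is a nonzero multiple of $r^4(3+\cos4\alpha)$ for the 4-nn grid, and of $r^4(5-\cos4\alpha)$ for the 8-nn grid. Hence $\gamma\in\frac\pi2\Z$.
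\end{proof}

\subsection{Stable resampling}

\begin{theorem}
\label{t:main}
For every lattice graph there is a constant $K$ with the following property. Let $1\le p\le\infty$, $p\neq2$, and let $T$ be $p$-stable. Then there are convolution operators $C_g$, $g\in G$, with $\op{C_g}{p}\le\op{T}{p}$ and
\begin{equation}
\label{eq:main}
\tfrac12\,\Delta(T)\le\Big\|T-\sum_{g\in G}C_gU_g\Big\|_{2\to2}\le K\,\Delta(T).
\end{equation}
If $T$ has nonnegative entries, so do the $C_g$. In particular, a $p$-stable matrix commutes with $\Lap$ if and only if it equals $\sum_gC_gU_g$ for some $p$-stable convolutions $C_g$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The left inequality holds for any choice of convolutions, since $C_gU_g$ commutes with $\Lap$. So we may assume $\Delta=\Delta(T)<\infty$. Transposition replaces $p$ by its conjugate exponent, and it preserves both $\Delta$ and the form of the conclusion. So we may also assume $1\le p<2$.

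For smooth $f$ put $\hat Tf=\widehat{Tf^\vee}\in L^2$. With $\vartheta=2/p-1\in(0,1]$, H\"older's inequality gives, for smooth $f$ and $q$,
\begin{equation}
\label{eq:holder}
|\langle\hat Tf,q\rangle|\le\op{T}{p}\,\big(\|f^\vee\|_1\|q^\vee\|_\infty\big)^{\vartheta}\big(\|f\|_2\|q\|_2\big)^{1-\vartheta}.
\end{equation}

\textbf{Extension:} We have not assumed that $T$ is bounded on $\ell^2$, so we first extend $\hat T$ in a weaker sense. Call a linear map \emph{admissible} if it is continuous from $L^2(\T^d)$ to $L^1_{\mathrm{loc}}(\Omega_0)$. We identify functions with the corresponding multiplication operators. Polynomial approximation in $C^{d+1}$ shows that
\begin{equation}
\label{eq:comm}
\|\varphi(a)\hat Tf-\hat T(\varphi(a)f)\|_2\le\Delta\|f\|_2
\end{equation}
for smooth $f$ and smooth real $\varphi$ with $|\varphi|\le1$. Consequently
\[
|\langle\hat Tf,q\rangle|\le|\langle\hat T(e^{-iRa}f),e^{-iRa}q\rangle|+2\Delta\|f\|_2\|q\|_2 .
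\]
Letting $R\to\infty$ and using Eqs.~(\ref{eq:disp}) and~(\ref{eq:holder}) gives $|\langle\hat Tf,q\rangle|\le C_{T,\Lambda}\|f\|_2\|q\|_\infty$ whenever $q$ is supported in a compact set $\Lambda\subset\Omega_0$. Thus $\hat T$ extends to an admissible map. Balls of $L^2$ are closed under convergence in $L^1_{\mathrm{loc}}(\Omega_0)$. Therefore Eq.~(\ref{eq:comm}) extends to all $f\in L^2$, and then to all step functions $\varphi$ with values $\pm1$. Step functions always have finitely many jumps.

\textbf{Averaging:} For an admissible $S$, the sets whose indicators commute with $S$ form a $\sigma$-algebra that contains the null sets. We say that $S$ \emph{conserves} a function if the function is measurable for this $\sigma$-algebra. Then $S$ commutes with every bounded function that it conserves.

Let $b$ be real and measurable. The functions $\sigma=\varphi(b)$, where $\varphi$ is a step function with values $\pm1$, form an abelian group. We use the following fact.
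\begin{quote}
$(\ast)$ If $\op{S-\sigma S\sigma}{2}\le\delta$ for all such $\sigma$, there is an operator $E$ with $\op{E}{2}\le\delta$ such that $S-E$ conserves $b$ and everything that $S$ conserves.
\end{quote}
To see this, let $E$ be the weak operator average of $S-\sigma S\sigma$ under an invariant mean on the group. Invariance gives $\sigma(S-E)\sigma=S-E$, so $S-E$ conserves $b$. Any indicator that commutes with $S$ commutes with each $\sigma S\sigma$, and hence with $E$.

We now prove the following claim by induction on $n$. Given finitely many functions built from $a$ by linear combinations and $n$ operations $Q$ in total, we can write $\hat T=S+E$, where $S$ conserves all of these functions and $\op{E}{2}\le3^n\Delta$.

\textbf{Base case:} Apply $(\ast)$ to $\hat T$ and $b=a$, using Eq.~(\ref{eq:comm}).

\textbf{Inductive step:} Let $\hat T=S+E$ with $\op{E}{2}\le\delta$. Suppose that $S$ conserves rational functions $b$ and $c$ with $\det\nabla^2c\not\equiv0$. We must add $Q=Q_c(b)$ to the conserved functions at a further cost of $2\delta$. We may assume that $Q$ is nonconstant. Let $\Omega\subset\Omega_0$ be an open set of full measure on which $b$ and $c$ are smooth, $\nabla b\neq0$ and $\det\nabla^2c\neq0$.

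Take nonzero $f,q\in C_c^\infty(\Omega)$ such that $I_1=Q(\operatorname{supp}f)$ and $I_2=Q(\operatorname{supp}q)$ are disjoint. Push forward the measures with densities $(Sf)\bar q$, $|f|^2$ and $|q|^2$ under $b$. Since $\nabla b\ne0$, the results have densities $\nu,\nu_f,\nu_q\in L^1(\R)$. Let $\beta$ be a Lebesgue point of all three. Take $\psi$ from Lemma~\ref{l:bes}, and define $f_R$ and $q_R$ by Eq.~(\ref{eq:fR}). Because $S$ conserves $b$ and $c$,
\[
\sqrt R\,\langle Sf_R,q_R\rangle=\int\sqrt R\,\big|\psi\big(\sqrt R(t-\beta)\big)\big|^2\,\nu(t)\,dt\longrightarrow\nu(\beta).
\]
In the same way $\sqrt R\,\|f_R\|_2\|q_R\|_2$ tends to $m(\beta)=\sqrt{\nu_f(\beta)\nu_q(\beta)}$. On the other hand, Lemmas~\ref{l:bes} and~\ref{l:resp} give
\[
\limsup_{R\to\infty}\sqrt R\,\|f_R^\vee\|_1\|q_R^\vee\|_\infty\le C_fC_q\,\epsilon .
\]
We insert $S=\hat T-E$ and use Eq.~(\ref{eq:holder}):
\[
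|\nu(\beta)|\le\op{T}{p}\,(C_fC_q\,\epsilon)^\vartheta\,m(\beta)^{1-\vartheta}+\delta\,m(\beta).
\]
Here $\epsilon$ is arbitrary and $\vartheta>0$. So $|\nu|\le\delta m$ almost everywhere, whatever the value of $\op{T}{p}$. Integration in $\beta$ and Cauchy--Schwarz give
\begin{equation}
\label{eq:off}
|\langle Sf,q\rangle|\le\delta\,\|f\|_2\|q\|_2 .
\end{equation}

Now let $\sigma=\varphi(Q)$ for a step function $\varphi$ with values $\pm1$. Let $Z_\pm$ be the open subset of $\Omega$ where $\sigma=\pm1$ and $Q$ is not a jump point of $\varphi$. The union of these two sets has full measure. By Eq.~(\ref{eq:off}), density and admissibility, both $1_{Z_-}S1_{Z_+}$ and $1_{Z_+}S1_{Z_-}$ have $L^2$ operator norm at most $\delta$. They have orthogonal domains and ranges, so
\[
S-\sigma S\sigma=2\,(1_{Z_-}S1_{Z_+}+1_{Z_+}S1_{Z_-})
\]
has norm at most $2\delta$. Applying $(\ast)$ to $S$ and $Q$ completes the induction.

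\textbf{The form of $S$:} Let $n$ be the number of operations needed to build the tuple $\Psi$ of Lemma~\ref{l:sep}. It depends only on the graph. We have $\hat T=S+E$, where $S$ conserves $\Psi$ and $\op{E}{2}\le\delta=3^n\Delta$.

Let $Z$ be a measurable set that is invariant under all the maps $g^\intercal$. Choose $\sigma$-compact sets $Z_1\subset\Omega'\cap Z$ and $Z_2\subset\Omega'\setminus Z$ whose union has full measure. By Lemma~\ref{l:sep}, $\Psi(Z_1)$ and $\Psi(Z_2)$ are disjoint Borel sets. So $Z=\Psi^{-1}(\Psi(Z_1))$ up to a null set. Hence $S$ commutes with every bounded invariant function.

The action of $G$ on $\T^d$ is free off a null set. Choose a measurable fundamental domain $D$. For bounded $f$, let $f_g$ be the invariant function that agrees with $f$ on $g^\intercal D$. Then $Sf=\sum_gf_g\,S1_{g^\intercal D}$. On each copy of $D$, the function $f_g$ is $f$ composed with a fixed group element. Regrouping the terms gives measurable functions $m_g$, independent of $f$, such that
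\[
Sf(\theta)=\sum_{g\in G}m_g(\theta)f(g^\intercal\theta).
\]
For $f=e^{-iv\cdot\theta}$ we have $\|Sf\|_2\le\op{T}{p}+\delta$. The average of $|Sf(\theta)|^2$ over $v$ in growing cubes tends to $\sum_g|m_g(\theta)|^2$ wherever the points $g^\intercal\theta$ are distinct. By Fatou's lemma $m_g\in L^2$. Viewing $E$ as a matrix on $\ell^2$, we obtain
\begin{equation}
\label{eq:kernel}
T(u,v)=\sum_{g\in G}m_g^\vee(u-gv)+E(u,v).
\end{equation}

\textbf{The convolutions:} Let $\mathbf M_z$ be an invariant mean over $z\in\Z^d$. Let $C_g$ be convolution with $k_g(u)=\mathbf M_z\,T(u+gz,z)$. The matrix of $C_gU_g$ is
\[
k_g(u-gv)=\mathbf M_z\,T(u+gz,v+z).
\]
It is an average of shifted copies of $T$. Hence $\op{C_g}{p}\le\op{T}{p}$, and $k_g\ge0$ if $T$ has nonnegative entries.

Apply the same average to the right side of Eq.~(\ref{eq:kernel}). The term with index $g$ is unchanged. For $g'\neq g$, the modulus of $m_{g'}^\vee(u-g'v+(g-g')z)$ exceeds a given positive number only for $z$ in finitely many cosets of $\ker(g-g')$. This subgroup has infinite index, so the term has mean zero. Therefore
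\[
k_g(u-gv)=m_g^\vee(u-gv)+E_g(u,v),\qquad\op{E_g}{2}\le\delta .
\]
It follows that $T-\sum_gC_gU_g=E-\sum_gE_g$. This proves Eq.~(\ref{eq:main}) with $K=(1+|G|)\,3^n$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{t:main} has two direct consequences. The first says that a stable resampling cannot both rotate accurately and have a small gap, however high the resolution is.

\begin{corollary}
\label{c:rot}
Consider the 4-nn or 8-nn grid and an angle $\gamma\notin\frac\pi2\Z$. There are a scene $F$ with $\|F\|_2=1$ and a number $h_0>0$ such that
\[
\|TF^h-F_\gamma^h\|_2+K\,\Delta(T)\ge1
\]
for every $h\le h_0$ and every $T$ that is $p$-stable for some $p\neq2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c:rot}]
Since $\rho_\gamma\notin G$, there is $\xi_0$ with $\rho_\gamma\xi_0\notin G\xi_0$. Let the spectrum of $F$ lie in small discs around $\pm\xi_0$. For small $h$, the transforms of $U_gF^h$ and $F_\gamma^h$ are smooth and have disjoint supports. So $\langle C_gU_gF^h,F_\gamma^h\rangle=0$ for every $g$, and Eq.~(\ref{eq:main}) gives $|\langle TF^h,F_\gamma^h\rangle|\le K\Delta(T)$. The claim follows from $\|F_\gamma^h\|_2=1$.
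\end{proof}

In particular, for these angles the operators $\Rot_\gamma$ of Theorem~\ref{t:exact} are unbounded on $\ell^p$ for every $p\neq2$. There is no conflict with quasi-equivariance in the sense of~\cite{KF18}, which concerns a fixed filter as $h\to0$. The gap $\Delta$ takes the worst case over all signals and over filters of all degrees.

The second consequence concerns schemes that compute each new pixel as a weighted average of the old ones, as bilinear interpolation does.

\begin{corollary}
\label{c:mix}
On any lattice graph, a nonnegative matrix with unit row sums commutes with $\Lap$ if and only if it is a countable convex combination of the permutation matrices of graph isometries.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{c:mix}]
Such a matrix $T$ is $\infty$-stable. If it commutes with $\Lap$, Theorem~\ref{t:main} gives $T(u,v)=\sum_gk_g(u-gv)$ with $k_g\ge0$. This is the combination that gives weight $k_g(z)$ to the isometry $v\mapsto gv+z$. Summing one row shows that the weights add up to one. The converse is immediate.
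\end{proof}

\section{Examples}

We compute the constant for the simplest grid, and then show that the infinite lattice is needed.

\subsection{The 4-nn grid}

Here $a=1-\frac12(\cos\theta_1+\cos\theta_2)$, and
\[
Q_a(a)=\frac12\Big(\frac{\sin^2\theta_1}{\cos\theta_1}+\frac{\sin^2\theta_2}{\cos\theta_2}\Big)=(1-a)\Big(\frac1{\cos\theta_1\cos\theta_2}-1\Big).
\]
Off a null set, the pair $\Psi=(a,Q_a(a))$ determines the sum and the product of the two cosines. It therefore determines $\theta$ up to a symmetry of the square. So one operation suffices in Lemma~\ref{l:sep}, and Theorem~\ref{t:main} holds with $K=9\cdot3=27$. For instance, a stable resampling that rotates the scene of Corollary~\ref{c:rot} to within $10\%$ has gap at least $1/30$.

\subsection{Finite periodic grids}

On the periodic $N\times N$ 4-nn grid with $N$ a multiple of $8$, consider
\[
T(u,v)=N^{-2}\Big(1+(-1)^{u_1}\cos\frac{\pi(v_1+v_2)}2\Big).
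\]
This matrix is doubly stochastic. It commutes with $\Lap$, because $a(\pi,0)=a(\frac\pi2,\frac\pi2)$. It sends the frequency $(\frac\pi2,\frac\pi2)$ to $(\pi,0)$, which no combination of isometries does. So Corollary~\ref{c:mix} fails on these grids. Theorem~\ref{t:main} does apply to entrywise limits of resamplings on growing periodic grids, since uniform bounds on the $\ell^p$ norm and on the gap pass to such limits.

\section{Conclusion}

We asked whether the equivariance gap of Laplacian filters is only an artifact of interpolation. It can be removed by an orthogonal rotation group, at the price of stability in every other $\ell^p$ norm. Once such stability is required, the only resamplings with zero gap are sums of graph symmetries followed by convolutions, and the gap of any other resampling measures its distance from these. This gives a converse to the equivariance theorem of~\cite{KF18} on every lattice graph. Our argument does not bound the degree of the filter that exposes the gap, and finding that degree in terms of the resolution and the $\ell^p$ norm remains open.

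\begin{thebibliography}{99}

\bibitem{KF17} R.~Khasanova and P.~Frossard, ``Graph-based isometry invariant representation learning,'' in \emph{Proc. ICML}, 2017.

\bibitem{KF18} R.~Khasanova and P.~Frossard, ``Isometric transformation invariant graph-based deep neural network,'' arXiv:1808.07366, 2018.

\bibitem{DBV} M.~Defferrard, X.~Bresson, and P.~Vandergheynst, ``Convolutional neural networks on graphs with fast localized spectral filtering,'' in \emph{Proc. NIPS}, 2016.

\bibitem{Sarkar} S.~Sarkar, ``Noise stability and rotational equivariance of image-induced Hamiltonian spectra for robust unsupervised segmentation,'' arXiv:2609.30280, 2026.

\bibitem{NA} A.~Najafgholizadeh and M.~Afsharchi, ``Approximation limits of spectral graph neural networks on periodic lattices,'' arXiv:2610.22713, 2026.

\bibitem{UW} A.~R. Urz\'ua and K.~B. Wolf, ``Unitary rotation of pixellated polychromatic images,'' arXiv:2203.05715, 2022.

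\bibitem{Grimmer} D.~Grimmer, ``A discrete analog of general covariance -- Part 1: Could the world be fundamentally set on a lattice?'' arXiv:2204.02276, 2022.

\bibitem{FV} R.~Floreanini and L.~Vinet, ``Lie symmetries of finite-difference equations,'' \emph{J. Math. Phys.}, vol.~36, 1995.

\bibitem{Tin} G.~Tinhofer, ``Graph isomorphism and theorems of Birkhoff type,'' \emph{Computing}, vol.~36, 1986.

\bibitem{AKRV} V.~Arvind, J.~K\"obler, G.~Rattan, and O.~Verbitsky, ``Graph isomorphism, color refinement, and compactness,'' arXiv:1502.01255, 2015.

\bibitem{BCGS} P.~Baptista, G.~Coutinho, C.~Godsil, and S.~Schmidt, ``Compact graphs and quantum automorphisms,'' arXiv:2606.13928, 2026.

\bibitem{BH} A.~Beurling and H.~Helson, ``Fourier--Stieltjes transforms with bounded powers,'' \emph{Math. Scand.}, vol.~1, 1953.

\bibitem{Hor60} L.~H\"ormander, ``Estimates for translation invariant operators in $L^p$ spaces,'' \emph{Acta Math.}, vol.~104, 1960.

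\bibitem{LO} V.~Lebedev and A.~Olevski\u{\i}, ``$C^1$ changes of variable: Beurling--Helson type theorem and H\"ormander conjecture on Fourier multipliers,'' \emph{Geom. Funct. Anal.}, vol.~4, 1994.

\bibitem{GT} E.~Gardella and H.~Thiel, ``Isomorphisms of algebras of convolution operators,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~55, 2022.

\bibitem{Fef} C.~Fefferman, ``The multiplier problem for the ball,'' \emph{Ann. of Math.}, vol.~94, 1971.

\bibitem{KT} C.~E. Kenig and P.~A. Tomas, ``$L^p$ behavior of certain second order partial differential operators,'' \emph{Trans. Amer. Math. Soc.}, vol.~262, 1980.

\bibitem{Keich} U.~Keich, ``On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\R^2$,'' \emph{Bull. London Math. Soc.}, vol.~31, 1999.

\bibitem{Fal} K.~J. Falconer, ``Sets with prescribed projections and Nikodym sets,'' \emph{Proc. London Math. Soc.}, vol.~53, 1986.

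\bibitem{Ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, 1971.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd~ed. Springer, 1990.

\end{thebibliography}

\end{document}
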